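# On the Multi-State Channels for Which Myopic Sensing Is Optimal for Every Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a user senses one of $N$ independent copies of a $K$-state Markov channel and earns a reward that depends on the observed state. We ask for which transition matrices $P$ the myopic policy is optimal for every reward vector, increasing or not. We set aside matrices of rank two with a negative eigenvalue, and let the initial distributions range over the convex hull of the rows of $P$. The myopic policy is then optimal for all rewards, numbers of channels, horizons and discount factors if and only if $P$ has rank two or belongs to an explicit family of matrices whose square has rank one. We also prove a converse for channels started in stationarity. If $P$ has positive entries and no negative eigenvalue, and $P^2$ has rank at least three, then the myopic policy is suboptimal for an open set of rewards, for some finite horizon and at most four channels.

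## I. Introduction and Literature Survey

### A. Motivation

A transmitter with access to several Markov channels can observe only the one it uses. The simplest rule is the myopic policy, which picks a channel with the largest expected immediate reward. For positively correlated two-state channels this rule is optimal whatever the rewards are [2].

Ouyang and Teneketzis [1] extended the optimality of the myopic policy to $K$ states. Their conditions include lower bounds on the gaps between successive rewards, and these bounds depend on $P$. The matrix $P$ describes the environment, whereas the rewards reflect the user's coding and objectives. A guarantee that couples the two must be checked again whenever the rewards change. This raises the question studied here: *for which channels is no condition on the rewards needed?*

### B. Related Work

The sensing problem is a restless bandit problem [3]; results on myopic optimality are surveyed in [4, Sec. 7].

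For two-state channels, optimality was proved for $N=2$ in [5], and for every $N$ under positive correlation in [2]. Under negative correlation, [2] proves optimality for $N\le3$ or a discount factor at most $1/2$, and gives a counterexample with $N=4$. Arms with a scalar state, affine passive dynamics and resets to two extreme states are treated in [6].

For multi-state channels the closest work is [1], whose conditions we recall in Section VII. Sufficient conditions involving the eigenvalues of $P$ appear in [7] and, for imperfect observations, in [8]. These papers do not give necessary conditions.

We use two known ideas. The convexity of the value function is from [9]. Interchanging two channels, and bounding the cost of a slot spent on the worse one, is the method of [2], also used in [1]. Those papers rely on the myopic policy being a round robin, which is generally false here.

### C. Contribution of the Paper

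Theorem 1 determines the matrices for which the myopic policy is optimal for every reward vector and all initial distributions in the convex hull of the rows. It covers every matrix except those of rank two with a negative eigenvalue. The answer consists of two families: the remaining matrices of rank two, and a family containing matrices of every rank. Outside these families, three channels and two slots suffice to defeat the myopic policy.

The counterexamples behind Theorem 1 use initial distributions that the myopic policy might never produce. Theorem 2 instead starts all channels in stationarity. It implies that, for a diagonalizable matrix with positive entries and no negative eigenvalue, the myopic policy is optimal from stationarity for all rewards, $N$ and finite horizons exactly when the rank is at most two.

### D. Organization

Sections II and III formulate the problem. Section IV treats the finite horizon, Section V the stationary start, and Section VI the infinite horizon. Section VII compares the results with [1] and [2], and Section VIII concludes. The intermediate properties are proved in Appendices A–C.

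## II. Model and Optimization Problems

### A. The Model

There are $N\ge2$ independent Markov chains on $\{1,\dots,K\}$. They share the transition matrix $P=(p_{il})$, with rows $P_1,\dots,P_K$. In each slot the user selects one channel, observes its state $i$, and earns $R_i$. The column vector $R\in\mathbb R^K$ is arbitrary.

Let $\Pi$ be the set of probability mass functions (PMFs) on the states, written as row vectors. The information state consists of the conditional PMFs of the $N$ channels. A channel observed in state $i$ has PMF $P_i$ in the next slot, and an unobserved channel moves from $x$ to $xP$.

After one slot every PMF therefore lies in $\Pi P$, the convex hull of the rows. As in [1], we take the initial PMFs in $\Pi P$. We do not require them to be stochastically ordered.

### B. The Optimization Problems

Let $R(t)$ be the reward in slot $t$.

*Problem (P1).* Maximize $E\sum_{t=0}^{T}\beta^tR(t)$, where $0<\beta\le1$.

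*Problem (P2).* Maximize $E\sum_{t=0}^{\infty}\beta^tR(t)$, where $0<\beta<1$.

**Definition 1.** A policy is *myopic* if it always selects a channel whose PMF $x$ maximizes $xR$.

When $R$ is increasing, selecting a stochastically largest PMF, as in [1], is myopic in this sense.

## III. Characteristics of the Optimization Problems

Let $V_n$ be the optimal value with $n$ slots remaining. Then $V_0=0$ and

$$
V_n(x^1,\dots,x^N)=\max_k\Big\{x^kR+\beta\sum_l x^k(l)\,V_{n-1}\big(P_l,(x^jP)_{j\ne k}\big)\Big\}. \tag{1}
$$

The function $V_n$ is symmetric in the channels, and continuous in the PMFs and in $R$.

Let $D$ be the span of the differences $P_i-P_j$. Then $\dim D=\operatorname{rank}P-1$, the entries of each $d\in D$ sum to zero, and $DP\subseteq D$. When $\dim D\ge2$, different PMFs have the same immediate reward. The myopic choice switches at such a tie, so its optimality forces the tied actions to have equal value. Our necessary conditions come from these equalities.

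## IV. Analysis of the Finite Horizon Problem

### A. Key Conditions

**(C1)** $\operatorname{rank}P=2$ and $\operatorname{tr}P\ge1$.

At rank two, $P$ acts on $D$ as multiplication by $\operatorname{tr}P-1$. The trace condition thus says that $P$ has no negative eigenvalue.

**(C2)** All rows of $P^2$ equal one PMF $\pi$, and for every line $\mathcal L$ through the origin of $D$ the sum

$$
\sum_{l:\;P_l-\pi\in\mathcal L}p_{il}\,\|P_l-\pi\|_1
$$

does not depend on $i$.

At most $K$ lines need to be checked in (C2). Every matrix of rank one satisfies it.

For examples of higher rank, let $\xi_0,\xi_1,\dots$ be i.i.d. with $r$ possible values, and take $(\xi_t,\xi_{t+1})$ as the state. The rank is $r$, and states two slots apart are independent. The row attached to the next state depends only on $\xi_{t+2}$, so (C2) holds.

### B. Properties of Ties

Put $w=PR$, so that $w_l=P_lR$. For three channels with PMFs $x^1,x^2,x^3$, the best expected reward in the slot after channel $k$ is sensed is

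$$
\varphi_k=\sum_l x^k(l)\max\Big(w_l,\ \max_{j\ne k}x^jw\Big).
$$

We say that $R$ *passes the tie test* if $\varphi_1=\varphi_2=\varphi_3$ whenever $x^1,x^2,x^3$ lie in the relative interior of $\Pi P$ and $x^1R=x^2R=x^3R$.

**Property 1.** Suppose $R$ fails the tie test, and let $N=3$. For every $\beta$ there are initial PMFs in $\Pi P$ from which no myopic policy is optimal for (P1) with $T=1$. The same holds for (P2) for all sufficiently small $\beta$.

**Property 2.** Suppose $R$ passes the tie test, $d\in D$ and $dR=0$. Then $dPR=0$, and

$$
\sum_l d(l)\,\big|(P_l-yP)R\big|=0 \tag{2}
$$

for every $y$ in the relative interior of $\Pi P$.

**Property 3.** If $\operatorname{rank}P\ge3$ and every $R$ passes the tie test, then (C2) holds.

The proofs are in Appendix A.

### C. Properties of Channels of Rank Two

Under (C1), $\Pi P$ is a segment with endpoints $f^0,f^1$, labeled so that $f^1R\ge f^0R$. If equality holds, all policies have the same value. Otherwise, identify $(1-v)f^0+vf^1$ with $v\in[0,1]$, and shift and rescale $R$ so that its expected reward is $v$.

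Let $a$ and $b$ be the coordinate of the row $P_l$ when $l$ is drawn from $f^0$ and $f^1$, respectively. Put

$$
m_0=Ea,\qquad m_1=Eb,\qquad \lambda=m_1-m_0=\operatorname{tr}P-1\ge0 .
$$

A sensed channel moves from $v$ to a random point $v'$. This point has the law of $b$ with probability $v$, and the law of $a$ otherwise. An unsensed channel moves to $\tau v=m_0+\lambda v=Ev'$.

Let $\rho$ list the coordinates of the other channels, with $\tau$ acting entrywise. The value of sensing the channel at $v$ is

$$
Q_n(v;\rho)=v+\beta\,EV_{n-1}(v',\tau\rho),\qquad Q_0=0. \tag{3}
$$

It is affine in $v$, and we denote its slope by $S_n(\rho)$. The statement we need is

$$
Q_n(x;y,\rho)\ge Q_n(y;x,\rho)\quad\text{for all }1\ge x\ge y\ge0\text{ and }\rho\in[0,1]^{N-2}. \tag{M$_n$}
$$

Properties 4–6 hold for any finitely supported $a,b$ in $[0,1]$. In Properties 4 and 5 we assume $\lambda>0$ and $m_1<1$, and write

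$$
\bar\omega=\frac{m_0}{1-\lambda},\qquad y_t=\tau^t1=\bar\omega+\lambda^t(1-\bar\omega).
$$

Then $\tau^t0=y_t-\lambda^t$ and $1-m_1=(1-\lambda)(1-\bar\omega)$.

**Property 4.** In each coordinate, $V_n$ and $Q_n$ are convex, with slopes in $[0,1/(1-m_1)]$.

**Property 5.** Suppose (M$_k$) holds for $k\le n$. For $\rho\in[0,1]^{N-1}$ put

$$
s_t=(\beta\lambda)^tS_{n-t}(\tau^t\rho),\qquad c_t=y_{t-1}\,\frac{E[(b-\bar\omega)^+;\,b<y_t]}{y_t-\bar\omega}.
$$

Then $\sum_{t=1}^nc_ts_t\le\min\{s_0,\ \lambda/(1-m_1)\}$.

A good channel may be abandoned while still above its equilibrium $\bar\omega$, and it then loses value as it waits. Property 5 bounds this loss.

**Property 6.** If $\lambda\ge0$, then (M$_n$) holds for every $n\ge1$.

The proofs are in Appendix B.

### D. Optimality of a Myopic Policy for Every Reward

**Theorem 1.** Let $P$ be any transition matrix other than one of rank two with $\operatorname{tr}P<1$. The following are equivalent.

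1. For all $R,N,T,\beta$ and all initial PMFs in $\Pi P$, every myopic policy is optimal for (P1).
2. For $N=3$, $T=1$ and some $\beta$, an optimal myopic policy exists for every $R$ and all initial PMFs in $\Pi P$.
3. $P$ satisfies (C1) or (C2).

**Proof.** Statement 1 clearly implies statement 2.

Assume statement 2. By Property 1, every $R$ passes the tie test. If the rank is at least three, Property 3 gives (C2). Rank one also gives (C2), and rank two gives (C1) by hypothesis.

Assume (C1). By Property 6, every myopic action attains the maximum in (1). This proves statement 1.

Finally assume (C2), and shift $R$ so that $\pi R=0$. Then $w_l=(P_l-\pi)R$, and $xw=0$ for all $x\in\Pi P$. Choose an $\ell_1$-unit vector $e_{\mathcal L}$ on each line. Then

$$
\sum_lx(l)|w_l|=\sum_{\mathcal L}|e_{\mathcal L}R|\sum_{l:\;P_l-\pi\in\mathcal L}x(l)\|P_l-\pi\|_1 ,
$$

which by (C2) is the same for all $x\in\Pi P$. Since $2w_l^+=w_l+|w_l|$, the sum $\sum_lx(l)w_l^+$ is a constant $\gamma$.

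We claim that $V_n=\max_kx^kR+C_n$ for constants $C_n$. This is clear for $n=1$. If it holds for $n$, then with $n+1$ slots remaining the value of sensing channel $k$ is $x^kR+\beta(\gamma+C_n)$, because every unsensed channel moves to $\pi$. The claim follows, and every myopic action is optimal. ∎

### E. Discussion

Failure is usually not confined to a few rewards. By Property 2, $R$ can pass the tie test only if its restriction to $D$ is zero or an eigenvector of the adjoint of $d\mapsto dP$. Unless $P$ acts on $D$ as a scalar, such $R$ lie in finitely many proper subspaces. For almost every $R$, the myopic policy then fails from suitable initial PMFs.

Those initial PMFs were chosen freely in $\Pi P$. From a stationary start only countably many PMFs occur, and the myopic policy controls which of them occur together. That case needs a different argument.

## V. Channels Started in Stationarity

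Let $P$ be irreducible with stationary PMF $\pi$, and start every channel at $\pi$. Put $u_l=P_l-\pi$. These vectors span $D$. We normalize $\pi R=0$, so that $w_l=u_lR$ and $\pi w=0$.

Call $R$ *generic* if distinct PMFs in the countable set $\{\pi\}\cup\{P_lP^k:l\le K,\ k\ge0\}$ have distinct expected rewards. Generic vectors are dense. For such $R$, myopic policies differ only in choices between channels with equal PMFs, so they all have the same value.

Fix $\beta$ and consider the following hypothesis.

**(H)** For every generic $R$, every $N\le4$ and every $T$, the myopic policy is optimal for (P1) from the stationary start.

**Property 7.** Under (H), there are real numbers $\lambda_l$ with $u_lP=\lambda_lu_l$ for all $l$.

We set $\lambda_l=0$ when $u_l=0$.

**Property 8.** Assume (H). Suppose $P$ has positive entries and no negative eigenvalue, and $\operatorname{rank}P^2\ge3$. Let $\mu$ be the smallest positive $\lambda_l$. Then for every $j$ with $\lambda_j=\mu$,

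$$
\sum_{l:\;u_l=u_j}u_j(l)=0 .
$$

The proofs are in Appendix C.

**Theorem 2.** Suppose $P$ has no negative eigenvalue and $\operatorname{rank}P^2\ge3$. Suppose also that $P$ has positive entries, or is irreducible and invertible. Then for every $\beta\in(0,1]$ there are $N\le4$, a horizon $T$, and a nonempty open set of reward vectors for which no myopic policy is optimal for (P1) from the stationary start.

**Proof.** It suffices to refute (H). Indeed, for fixed $N$ and $T$ the myopic choices do not change near a generic $R$, so strict suboptimality persists on a neighborhood.

Assume (H). By Property 7, $D$ is a direct sum of eigenspaces of $P$, and each $u_l$ lies in one of them.

Suppose first that $P$ is irreducible and invertible. Then $\dim D=K-1$, so up to scale $\sum_l\pi(l)u_l=0$ is the only linear relation among the $u_l$. All its coefficients are positive. Projecting it on an eigenspace would give a relation with fewer terms, unless all $\lambda_l$ equal one number $\lambda$. Hence $P=\lambda I+(1-\lambda)\mathbf 1\pi$ with $0<\lambda<1$, and $P$ has positive entries.

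Property 8 therefore applies in both cases. Summing it over the distinct vectors $u_j$ with $\lambda_j=\mu$ gives

$$
\sum_{l:\;\lambda_l=\mu}u_l(l)=0 .
$$

The left side is the trace on $D$ of the map $d\mapsto\sum_{l:\lambda_l=\mu}d(l)u_l$. Since $dP=\sum_ld(l)u_l$, this map is $\mu$ times the projection on the eigenspace of $\mu$. Its trace is positive, a contradiction. ∎

**Corollary 1.** Let $P$ be diagonalizable, with positive entries and no negative eigenvalue, and fix $\beta\in(0,1]$. The myopic policy is optimal for (P1) from the stationary start for all $R,N,T$ if and only if $\operatorname{rank}P\le2$.

**Proof.** We have $\operatorname{rank}P^2=\operatorname{rank}P$ and $\pi\in\Pi P$. Apply Theorems 1 and 2. ∎

## VI. The Infinite Horizon Problem

**Theorem 3.** Let $P$ be any transition matrix other than one of rank two with $\operatorname{tr}P<1$. Myopic policies are optimal for (P2) for all $R$, $N$, $\beta<1$ and all initial PMFs in $\Pi P$ if and only if (C1) or (C2) holds.

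**Proof.** Under either condition, a myopic policy is optimal for every finite horizon by Theorem 1. Rewards are bounded, so we may let $T\to\infty$.

Conversely, by the last part of Property 1, every $R$ passes the tie test. We conclude as in Theorem 1. ∎

## VII. Comparison with Earlier Results

For $K=2$, "(C1) or (C2)" means $p_{22}\ge p_{12}$, which is the condition of [2]. For $K=3$ and no negative eigenvalue, it means $\det P=0$. No invertible matrix with $K\ge3$ satisfies either condition.

With $\le_{st}$ denoting stochastic order, the conditions of [1] are:

- (A1) $P_1\le_{st}\dots\le_{st}P_K$.
- (A2) The initial PMFs lie in $\Pi P$ and are stochastically ordered.
- (A3) $P_1P\ge_{st}P_{L-1}$ and $P_KP\le_{st}P_L$ for some $L$.
- (A4) The gaps $R_i-R_{i-1}$ satisfy lower bounds depending on $P$, $R$ and $\beta$.

Under (A1), $P$ preserves stochastic order [1, Property 1]. At rank two, applying this to $P_K\ge_{st}P_1$ shows that the eigenvalue on $D$ is nonnegative. Thus (C1) holds, and both (A3) and (A4) can be dropped.

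The following matrices illustrate the change between ranks two and three:

$$
P'=\frac1{10}\begin{bmatrix}8&1&1\\6&1&3\\0&1&9\end{bmatrix},\qquad
P''=\frac1{10}\begin{bmatrix}2&3&5\\2&2&6\\1&2&7\end{bmatrix}.
$$

The matrix $P'$ satisfies (C1) with $\lambda=0.8$, and violates (A3) for both values of $L$.

The matrix $P''$ has rank three, and satisfies (A1) and (A3) with $L=3$. Take $R=(0,1,51)^{\mathsf T}$, $N=2$ and $T=\beta=1$. The initial PMFs $x=(P''_1+P''_3)/2$ and $y=P''_2$ satisfy (A2), and $xR=30.85>30.8=yR$. Sensing $x$ first yields $65.534$, whereas sensing $y$ first yields $65.584$. So at rank three (A4) cannot be dropped, even for strictly increasing rewards.

## VIII. Conclusion

For initial PMFs in $\Pi P$, and apart from rank two with a negative eigenvalue, conditions (C1) and (C2) describe exactly the channels for which myopic sensing needs no assumption on the rewards. For diagonalizable positive matrices with no negative eigenvalue, rank at most two remains necessary from a stationary start.

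Two questions remain open here. One is the excluded case of rank two, which contains the negatively correlated two-state channel. The other is the classification from a stationary start for matrices outside Theorem 2, in particular when $\operatorname{rank}P^2\le2<\operatorname{rank}P$.

## Appendix A

**Proof of Property 1.** Take a triple that violates the tie test, with $\varphi_k<\max_j\varphi_j$. Sensing channel $j$ has value $x^jR+\beta\varphi_j$ in (P1) with $T=1$, and $x^jR+\beta\varphi_j+O(\beta^2)$ in (P2). So action $k$ is strictly suboptimal in the stated cases.

The reward $xR$ is not constant on $\Pi P$, since otherwise all $\varphi_j$ would agree. Move $x^k$ slightly within $\Pi P$ so as to increase $x^kR$. Action $k$ becomes the only myopic action, and by continuity it remains suboptimal. ∎

**Proof of Property 2.** For $y$ in the relative interior and small $\varepsilon>0$, apply the tie test to

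$$
(x^1,x^2,x^3)=(y+2\varepsilon d,\ y+\varepsilon d,\ y).
$$

Put $c=yw$ and $\kappa=\sum_ld(l)\max(w_l,c)$.

Suppose $dw\ne0$, and scale $d$ so that $dw=1$. We can then choose $y$ with $c\notin\{w_1,\dots,w_K\}$. Since $c$ is the mean of $w$ under $y$, the mass $q=\sum_{l:w_l<c}y(l)$ is positive. The right derivatives of $\varphi_1,\varphi_2,\varphi_3$ at $\varepsilon=0$ are

$$
2\kappa+q,\qquad \kappa+2q,\qquad 2q .
$$

They are equal only if $q=0$. This contradiction shows $dw=0$.

Now let $y$ be any point of the relative interior. All three PMFs satisfy $x^jw=c$, so $\varphi_2-\varphi_3=\varepsilon\kappa$, and hence $\kappa=0$. The identity $2\max(w_l,c)=w_l+c+|w_l-c|$ gives (2). ∎

**Lemma 1.** Let $\dim D\ge2$. Let $v_1,\dots,v_r\in D$ be nonzero and pairwise nonparallel, and let $\nu_1,\dots,\nu_r\in D^*$. Suppose $\sum_k\nu_k(d)|v_kR|=0$ whenever $d\in D$ and $dR=0$. Then every $\nu_k$ is zero.

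**Proof.** Regard $R$ as an element of $D^*$. The hyperplanes $v_kR=0$ divide $D^*$ into open chambers. On each chamber, $R\mapsto\sum_k|v_kR|\nu_k$ agrees with a linear map.

By hypothesis the image of $R$ vanishes on the kernel of $R$, so it is a multiple of $R$. A linear map with a nonempty open set of eigenvectors is scalar. Thus the map of each chamber is scalar.

The hyperplanes are distinct, so some two chambers are separated only by the $k$th. Their maps differ by $R\mapsto\pm2(v_kR)\nu_k$. This difference is scalar and has rank at most one, so it vanishes. ∎

**Proof of Property 3.** By Property 2, every $R$ that annihilates $d\in D$ also annihilates $dP$. Hence $dP$ is a multiple of $d$ for each $d\in D$, and $P$ acts on $D$ as a scalar $\lambda$.

Suppose $\lambda\ne0$. As $y$ ranges over the relative interior of $\Pi P$, the point $z=yP$ ranges over an open subset of the affine hull of $\Pi P$. This hull has dimension at least two, so we can choose $z$ on no line joining two distinct rows.

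Index Lemma 1 by the distinct rows $q$, with $v_q=q-z$ and $\nu_q(d)=\sum_{l:P_l=q}d(l)$. By (2), all $\nu_q$ vanish. Then $dP=\sum_q\nu_q(d)q=0$ on $D$, a contradiction.

So $\lambda=0$, and all rows of $P^2$ equal one PMF $\pi$. In (2) we now have $yP=\pi$. Index Lemma 1 by the lines $\mathcal L$ that contain a nonzero vector $P_l-\pi$. Take $v_{\mathcal L}$ to be an $\ell_1$-unit vector on $\mathcal L$, and

$$
\nu_{\mathcal L}(d)=\sum_{l:\;P_l-\pi\in\mathcal L}d(l)\|P_l-\pi\|_1 .
$$

The lemma gives $\nu_{\mathcal L}(P_i-P_j)=0$ for all $i,j$, which is (C2). ∎

## Appendix B

**Proof of Property 4.** We use induction on $n$. By (3), $Q_n$ inherits the claim in each coordinate of $\rho$.

Put $f=V_{n-1}(\cdot,\tau\rho)$, so that $S_n(\rho)=1+\beta\,(Ef(b)-Ef(a))$. The bounds $Ef(b)\le f(0)+m_1/(1-m_1)$ and $Ef(a)\ge f(0)$ give $S_n\le1/(1-m_1)$.

Next, $Ef(b)\ge f(m_1)$ by convexity. Since $f(1)-f(m_1)\le1$,

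$$
Ef(a)\le(1-m_0)f(0)+m_0f(1)\le f(m_1)+m_0 .
$$

Hence $S_n\ge0$. Taking the maximum over actions preserves convexity and the slope bounds. ∎

**Proof of Property 5.** For $k\le n$ define the regret

$$
\ell_k(v;\rho)=V_k(v,\rho)-Q_k(v;\rho).
$$

It is nonnegative and convex in $v$. By (M$_k$) it vanishes for $v\ge\max\rho$, so it is nonincreasing. Therefore

$$
\text{the slopes of }V_k(\cdot,\rho)\text{ lie in }[0,S_k(\rho)]. \tag{4}
$$

If $\max\rho\le y$ with $0<y\le1$, then

$$
\ell_k(v;\rho)\le(1-v/y)^+\ell_k(0;\rho),\qquad \ell_k(0;\rho)\le yS_k(\rho). \tag{5}
$$

The first bound is convexity. The second follows from $V_k(0,\rho)\le V_k(y,\rho)=Q_k(y;\rho)$.

*Step 1: a bound on the regret.* Fix $t\ge1$ and put

$$
y=y_t,\qquad r_t=E(1-b/y)^+,\qquad \theta=\lambda^tr_t/y .
$$

Then $0\le\theta\le r_t\le1-m_1<1$. We show by induction on $k\le n$ that

$$
\ell_k(0;\rho)\le H:=\frac1{1-\theta}\quad\text{whenever }\max\rho\le y. \tag{6}
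$$

The case $k=0$ is trivial. Write $\rho=(x,\tilde\rho)$ with $x=\max\rho$. By (M$_k$),

$$
V_k(0,\rho)=x+\beta EV_{k-1}(x',m_0,\tau\tilde\rho).
$$

Jensen's inequality, followed by $V\ge Q$ and the affinity of $Q$, gives

$$
Q_k(0;\rho)\ge\beta V_{k-1}(\tau x,m_0,\tau\tilde\rho)\ge\beta EQ_{k-1}(x';m_0,\tau\tilde\rho).
$$

The entries of $(m_0,\tau\tilde\rho)$ are at most $\tau y\le y$. Subtract the two displays, and use (5), the induction hypothesis and $(1-a/y)^+\le1-a$. This gives

$$
\ell_k(0;\rho)\le x+H\,[\,xr_t+(1-x)(1-m_0)\,].
$$

The right side is at most $H$ exactly when $x(r_t-\theta)\le(1-x)m_0$. This holds because

$$
x(r_t-\theta)\le r_t(y-\lambda^t)\le(1-m_1)\bar\omega(1-\lambda^t)=m_0(1-y)\le m_0(1-x).
$$

*Step 2: successive slopes.* Suppose $1\le k\le n$ and $\max\tau\rho\le y_t$. By (3),

$$
S_k(\rho)=1+\beta\big[\lambda S_{k-1}(\tau\rho)+E\ell_{k-1}(b;\tau\rho)-E\ell_{k-1}(a;\tau\rho)\big].
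$$

Write $\ell=\ell_{k-1}(0;\tau\rho)$. The first expectation is nonnegative and the second is at most $\ell$. By (6) and (5),

$$
1-\beta\ell\ge\beta(1-\ell)\ge-\beta\theta\ell\ge-\beta\lambda^tr_tS_{k-1}(\tau\rho).
$$

Thus $S_k(\rho)\ge\beta\lambda(1-g_t)S_{k-1}(\tau\rho)$, where $g_t=\lambda^{t-1}r_t$. Every $\rho$ satisfies $\max\tau^t\rho\le y_t$, so

$$
s_{t-1}\ge(1-g_t)s_t,\qquad 1\le t\le n. \tag{7}
$$

*Step 3: $\sum_{t\ge1}(c_t+g_t)\le1$.* Fix a value of $b$, and put $X_t=(b-\bar\omega)^+/(y_t-\bar\omega)$. It suffices to prove the following and take expectations:

$$
\sum_{t\ge1:\;b<y_t}\big[y_{t-1}X_t+\lambda^{t-1}(1-b/y_t)\big]\le\frac{1-b}{1-m_1}. \tag{8}
$$

If $b\le\bar\omega$, then $X_t=0$ and the sum is at most $(1-b)/(1-\lambda)$. This gives (8), since $\lambda\le m_1$.

If $b>\bar\omega$, the sum is empty or runs over $t=1,\dots,k$ for some $k$. For these $t$ we have $X_t\le\lambda^{k-t}$ and $1-b/y_t\le(1-\bar\omega)(1-X_t)$. Each term is therefore at most $\bar\omega X_t+(1-\bar\omega)\lambda^{t-1}$. The sum is at most

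$$
\frac{1-\lambda^k}{1-\lambda}=\frac{1-y_k}{1-m_1}\le\frac{1-b}{1-m_1}.
$$

*Step 4: conclusion.* Let $s^*=\max_{0\le t\le n}s_t$. Summing $s_t-s_{t-1}\le g_ts^*$ from (7) up to a maximizing index, and using Step 3, we get

$$
s_0\ge\Big(1-\sum_tg_t\Big)s^*\ge\sum_{t=1}^nc_ts_t .
$$

The other bound follows from $\sum_tc_t\le1$ and $s_t\le\lambda/(1-m_1)$ for $t\ge1$. ∎

**Proof of Property 6.** We may assume $\lambda>0$ and $m_1<1$. Otherwise replace $a$ by $0$ and $b$ by $1/2$ with probability $\varepsilon$, and let $\varepsilon\to0$. Each $Q_n$ is continuous in $\varepsilon$.

Statement (M$_1$) is immediate. Assume (M$_k$) for $k\le n$, and fix $\rho\in[0,1]^{N-2}$. Define

$$
F_0(u,v)=Q_{n+1}(u;v,\rho),\qquad F_t(u,v)=V_{n+1-t}(u,v,\tau^t\rho)\quad(1\le t\le n).
$$

Let $\partial$ denote the left derivative in $v$. For $0\le t\le n$ put

$$
A_t(u)=F_t(u,y_t)-\lambda^t\partial F_t(u,y_t),\qquad B_t(u)=EV_{n-t}(u,\tau^ta,\tau^{t+1}\rho).
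$$

*Step 1: reduction to one inequality.* The function $F_0$ is affine in $u$ and convex in $v$. For $x>y$, this gives

$$
\frac{F_0(x,y)-F_0(y,x)}{x-y}\ge\big[F_0(1,x)-x\,\partial F_0(1,x)\big]-\big[F_0(0,x)+(1-x)\,\partial F_0(0,x)\big].
$$

By convexity the first bracket is nonincreasing in $x$, so it is at least $A_0(1)$. The second bracket is at most $F_0(0,1)=\beta B_0(m_1)$. Hence (M$_{n+1}$) follows from

$$
A_0(1)\ge\beta B_0(m_1). \tag{9}
$$

*Step 2: while the first channel is best.* Let $0\le t<n$ and $u\ge y_t$. For $v\le y_t$,

$$
F_t(u,v)=u+\beta EF_{t+1}(u',\tau v).
$$

This holds by definition for $t=0$, and by the induction hypothesis for $t\ge1$. Since $\tau^ta\le y_t$, the channel at $u$ is also best in the definition of $B_t$. Therefore

$$
A_t(u)=u+\beta EA_{t+1}(u'),\qquad B_t(u)=u+\beta EB_{t+1}(u').
$$

Put $G_t=\lambda m_0-A_t+\beta B_t$. As $u\ge y_t\ge\lambda m_0$,

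$$
G_t(u)=(1-\beta)(\lambda m_0-u)+\beta EG_{t+1}(u')\le\beta EG_{t+1}(u'). \tag{10}
$$

*Step 3: switching to the second channel.* Let $1\le t\le n$, let $u\in[0,1]$, and put $z=\tau^t0=y_t-\lambda^t$. By $V\ge Q$ and (4),

$$
A_t(u)\ge Q_{n+1-t}(z;u,\tau^t\rho)=z+\beta EV_{n-t}(\tau u,z',\tau^{t+1}\rho).
$$

Consider a channel that starts at $\zeta_0=0$ and is sensed in every slot, with successive coordinates $\zeta_1,\zeta_2,\dots$. The law of $v'$ is affine in $v$ and $E\zeta_t=z$, so $\zeta_{t+1}$ has the law of $z'$. Also, $\zeta_1$ has the law of $a$, and $E[\zeta_{t+1}\mid\zeta_1]=\tau^t\zeta_1$. Jensen's inequality now gives

$$
A_t(u)\ge z+\beta B_t(\tau u).
$$

Put $\bar S_t=ES_{n-t}(\tau^ta,\tau^{t+1}\rho)$. Using (4) and $u-\tau u=(1-\lambda)(u-\bar\omega)$, we obtain

$$
G_t(u)\le\lambda m_0-\tau^t0+\beta(1-\lambda)(u-\bar\omega)^+\bar S_t. \tag{11}
$$

*Step 4: combining the bounds.* We have $(a-\bar\omega)^+\le(1-\bar\omega)a$ and $\bar S_t\le1/(1-m_1)$. For $t\ge2$ we also have $\tau^t0\ge(1+\lambda)m_0$. So (11) gives $EG_t(a)\le0$ for $2\le t\le n$.

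Now apply (10) when $b\ge y_t$, and (11) with $\tau^t0\ge\lambda m_0$ when $b<y_t$. For $1\le t<n$,

$$
EG_t(b)\le\beta(1-\lambda)E[(b-\bar\omega)^+;\,b<y_t]\,\bar S_t+\beta m_1\big(EG_{t+1}(b)\big)^+ .
$$

Moreover $EG_n(b)\le0$, because $\bar S_n=0$. By (10), $G_0(1)\le\beta EG_1(b)$.

Iterate these inequalities, using $m_1^{t-1}\le y_{t-1}$ and $(1-\lambda)(y_t-\bar\omega)=(1-m_1)\lambda^t$. The result is

$$
G_0(1)\le\beta(1-m_1)EZ,\qquad Z=\sum_{t=1}^nc_t(\beta\lambda)^tS_{n-t}(\tau^ta,\tau^{t+1}\rho). \tag{12}
$$

Property 5, applied to $(a,\tau\rho)$, gives $Z\le S_n(a,\tau\rho)$ and $(1-m_1)Z\le\lambda$.

The function $V_n(\cdot,a,\tau\rho)$ is nondecreasing. By (M$_n$) it has slope $S_n(a,\tau\rho)$ on $[\max(a,m_1),1]$, an interval of length at least $(1-m_1)(1-a)$. Hence

$$
B_0(1)-B_0(m_1)\ge(1-m_1)E[(1-a)Z]\ge(1-m_1)EZ-\lambda m_0. \tag{13}
$$

By (12) and (13),

$$
A_0(1)-\beta B_0(m_1)=\lambda m_0-G_0(1)+\beta\big[B_0(1)-B_0(m_1)\big]\ge(1-\beta)\lambda m_0\ge0 .
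$$

This is (9), and the induction is complete. ∎

## Appendix C

Both proofs use the following consequence of (H). For generic $R$, the myopic policy is optimal, for every remaining horizon, at every information state it reaches with positive probability. Otherwise we could improve it from that state onward.

**Proof of Property 7.** Let $u_i\ne0$, and take any $R$ with $u_iR=0$. Put $c=u_iPR=P_iw$.

The state $(P_i,\pi,\dots,\pi)$ is reached after one slot with probability $\pi(i)>0$. With two slots remaining, sensing the first channel has value $\beta\sum_lp_{il}w_l^+$, both for $N=2$ and for $N=3$. Sensing the second channel has value

$$
\beta\sum_l\pi(l)\max(w_l,c)\quad(N=2),\qquad \beta\sum_l\pi(l)\max(w_l,c,0)\quad(N=3).
$$

Generic rewards approach $R$ from both sides of the hyperplane $u_iR=0$. By continuity both actions are optimal at $R$, so the two displayed values are equal.

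If $c<0$, then some $w_l$ is negative, and the first displayed value is strictly smaller than the second. Hence $c\ge0$. The same argument for $-R$ gives $c=0$.

Every $R$ that annihilates $u_i$ thus annihilates $u_iP$, which proves the claim. ∎

**Proof of Property 8.** All $\lambda_l$ lie in $[0,1)$, since $P$ is positive and has no negative eigenvalue. Write $D=D_0\oplus D_+$, where $D_0$ is the kernel of $P$ on $D$, and $D_+$ is the sum of the other eigenspaces. Then $\dim D_+=\operatorname{rank}P^2-1\ge2$.

Put $e=u_j$. Choose $i$ with $u_i\in D_+\setminus\operatorname{span}(e)$, and put $\alpha=\lambda_i$. Then $\alpha\ge\mu$. For states with $u_l\in\operatorname{span}(e)$, write $u_l=t_le$. Let

$$
\mathcal T=\{\mu^ht_l:\ t_l>0,\ h\in\{0,1\}\}.
$$

Choose vectors $R^0,R^1$ that annihilate $\pi$ and $D_0$ and satisfy

$$
eR^0=0,\qquad u_iR^0=-1,\qquad eR^1=-1,\qquad u_iR^1=0 .
$$

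We can also require $u_lR^0\ne0$ for every $u_l\in D_+\setminus\operatorname{span}(e)$. For a row vector $x$ and a set $J$ of states, write $x(J)=\sum_{l\in J}x(l)$.

*Step 1: reachable ties.* Fix $t=\mu^ht_{j'}\in\mathcal T$ and an integer $k\ge2$. For large $n$ put

$$
x=\alpha^nu_i,\qquad y=te,\qquad \varepsilon=\alpha^n/t,\qquad R^*=R^0+\varepsilon R^1 .
$$

Then $xR^*=yR^*=-\alpha^n$. Consider the four-channel state

$$
\sigma_k=\big(\pi+x,\ \ \pi+y,\ \ \pi+\alpha^{n-k}u_i,\ \ \pi+\alpha^{1-h}u_i\big).
$$

Its channels were last observed in states $i,j',i,i$. They have since been idle for $n$, $h$, $n-k$ and $1-h$ slots. These four numbers are distinct and include zero.

For generic $R$ near $R^*$, the myopic policy reaches $\sigma_k$, up to relabeling, with positive probability. To see this, note that $w_i$ and $w_{j'}$ are negative, so some state $l^+$ has $w_{l^+}>0$. The policy keeps a channel while it shows $l^+$. When the channel shows $i$ or $j'$, the policy moves to an unused channel if one remains, because all abandoned channels have negative expected reward. Since $P$ is positive, runs of any prescribed lengths and final states have positive probability.

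The same argument applies to $\sigma_{k+1}$.

*Step 2: the effect of the third channel.* Take such an $R$, and run the myopic policy for three slots from $\sigma_k$.

As long as they are unsensed, the first two channels are strictly better than the third, which is better than the fourth. Here we use $\mu\le\alpha$ and the closeness of $R$ to $R^*$. The first two decisions therefore involve only the first two channels, and they are the same for $\sigma_k$ and $\sigma_{k+1}$.

In the last slot the expected reward is $\max(X,\theta_k)$. Here $X$ is the larger expected reward of the first two channels, and $\theta_k=\alpha^{2-k}xR$. Thus

$$
V_3(\sigma_k)-V_3(\sigma_{k+1})=\beta^2\int_{\theta_{k+1}}^{\theta_k}\Pr(X<v)\,dv. \tag{14}
$$

Let $v\le\theta_k$, and note that $\theta_k\le xR<0$. The event $X<v$ requires that both of the first two channels be sensed. It also requires that the first observation lie in $I_v=\{l:\lambda_lw_l<v\}$ and the second in $J_v=\{l:w_l<v\}$.

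Conversely, a first observation $l\in I_v$ forces a switch, because $w_l<xR<\min(xPR,yPR)$. Consequently

$$
\Pr(X<v)=
\begin{cases}
(\pi+y)(I_v)\,(\pi+\alpha x)(J_v),& yR>xR,\\
(\pi+x)(I_v)\,(\pi+\mu y)(J_v),& xR>yR.
\end{cases} \tag{15}
$$

Since $x\ne y$, generic rewards approach $R^*$ in both cases. The left side of (14) is continuous in $R$, and so is the integral of each expression in (15). At $R=R^*$, the two expressions therefore have the same integral over $[\theta_{k+1},\theta_k]$.

*Step 3: the limit $n\to\infty$.* At $R=R^*$, substitute $v=-\varepsilon s$. Then $s$ ranges over the fixed interval $[t\alpha^{2-k},t\alpha^{1-k}]$. For $s>0$ define

$$
J(s)=\{l:u_lR^0<0\}\ \cup\ \{l:u_l\in\operatorname{span}(e),\ t_l>s\}.
$$

There are three kinds of states:

- If $u_l\in D_0$, then $w_l=0$.
- If $u_l=t_le$, then $w_l=-\varepsilon t_l$ and $\lambda_lw_l=-\varepsilon\mu t_l$.
- Otherwise $\lambda_l>0$ and $w_l\to u_lR^0\ne0$.

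For large $n$, it follows that $J_v=J(s)$ and $I_v=J(s/\mu)$ throughout the interval. Since $x\to0$, the equality from Step 2 becomes

$$
\int_{t\alpha^{2-k}}^{t\alpha^{1-k}}\Phi(s)\,ds=0, \tag{16}
$$

where

$$
\Phi(s)=e(J(s/\mu))\,\pi(J(s))-\mu\,\pi(J(s/\mu))\,e(J(s)).
$$

The function $\Phi$ does not depend on $t$ or $k$.

*Step 4: conclusion.* The function $\Phi$ is a right-continuous step function whose jumps lie in $\mathcal T$. It is constant for large $s$, and by (16) that constant is zero.

Summing (16) over $k\ge2$ gives $\int_t^\infty\Phi(s)\,ds=0$ for every $t\in\mathcal T$. As $\Phi$ is constant between consecutive points of $\mathcal T$, it vanishes for all $s\ge\min\mathcal T$.

Since $i\in J(s)$, the ratio $g(s)=e(J(s))/\pi(J(s))$ is well defined. We have shown that

$$
g(s/\mu)=\mu\,g(s),\qquad s\ge\min\mathcal T .
$$

For large $s$ the function $g$ is constant, and this constant is zero because $\mu<1$. Iterating the identity gives $g(s)=0$ for all $s\ge\min\mathcal T$.

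Finally, $t_j=1$, so $\min\mathcal T\le\mu<1$. Hence $e(J(s))$ has no jump at $s=1$. This says that $\sum_{l:u_l=u_j}u_j(l)=0$. ∎
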